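# Sharp Limits on Certifying Invariance by Label Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning without domain labels must infer environments from the input. TIVA (Tan et al., 2023) admits any feature $u(X)$ that is independent of the label $Y$. For masks over the variables of a faithful causal model, this implies $Y\perp u(X)\mid X_v$, where $X_v$ are the direct causes of $Y$. We determine how far this implication extends when $Y$ has $m$ classes and $u$ is chosen from a family of dimension $p$, such as a network with $p$ weights.

If the classes overlap and the spurious mechanism is randomly perturbed, the implication holds almost surely for the whole family when $p<m-1$. It fails for some family of dimension $m-1$ in every problem with a continuous invariant feature and informative spurious features. If only the law of $(X_v,Y)$ is perturbed and the classes are balanced, label independence almost surely gives
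$$I(Y;u(X)\mid X_v)\le\log_2\Big(1+\frac p{m-1}\Big).$$
This bound is sharp whenever $1+p/(m-1)$ is an integer dividing $m$. For finite-valued $X_v$, we prove a version that tolerates approximate independence. Even masks can require exponential precision: there are faithful networks with a binary label and $d$ features in which a mask is $2^{-\Omega(d)}$-close to independent of $Y$, yet carries a quarter of a bit about $Y$ given $X_v$.

## 1. Introduction

A predictor trained by empirical risk minimization may use any feature that correlates with the label, and it can fail out of distribution (OOD) when that correlation changes. Invariant learning tries to keep only the direct causes $X_v$ of the label, usually by comparing labelled environments (Arjovsky et al., 2019). ZIN (Lin et al., 2022) infers the environments from an auxiliary variable that is independent of $Y$ given $X_v$. Choosing that variable requires knowledge of the causal graph.

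TIVA (Tan et al., 2023) removes this requirement by searching for a feature $u(X)$ subject to $I(u(X);Y)=0$. Its guarantee rests on their Lemma 1, which we call the *TIVA lemma*:
$$Y\perp u(X)\quad\Longrightarrow\quad Y\perp u(X)\mid X_v. \tag{1}$$
The argument applies when $u$ selects variables of a faithful causal model and the independence is exact. The algorithm goes further in both respects. It may learn $u$ with a neural network, and it can only make the dependence small.

*How much searching can implication (1) withstand?* Faithfulness is plausible because exact cancellations are rare, but a learner with adjustable parameters can tune one. For a binary feature, independence from an $m$-class label amounts to only $m-1$ equations. We show that this count gives the exact threshold, and that the ratio of parameters to classes governs the size of the failure.

Our contributions are the following.

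- **An exact threshold.** With overlapping classes and a randomly perturbed spurious mechanism, (1) holds on every family of dimension below $m-1$ (Theorem 1). A family of dimension $m-1$ breaks it whenever $X_v$ has a continuous coordinate and $Y\not\perp X\mid X_v$ (Theorem 2).
- **A sharp bound on the violation.** With an arbitrary spurious mechanism, a randomly perturbed law of $(X_v,Y)$ and balanced classes, the violation of (1) is at most $\log_2(1+p/(m-1))$ bits (Theorem 3). Examples approach this value when $1+p/(m-1)$ is an integer dividing $m$ (Proposition 1).
- **The cost of a tolerance.** For finite-valued $X_v$ with a suitably random law, masks over $d$ features checked to a small tolerance $\tau$ behave like a family of dimension $O(d/\log(1/\tau))$ (Theorem 4). Faithful networks match this up to constants, for violations of up to a quarter of a bit (Theorem 5).

Section 2 reviews earlier work, and Section 3 presents the results. Section 4 constructs the examples, and Section 5 discusses their scope. The longer proofs are in the Appendix.

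## 2. Related Work

Several methods build environments from pooled data, for example from a reference model (Creager et al., 2021) or from the predictions themselves (Yang et al., 2026). Lin et al. (2022) show that the pooled law alone does not identify $X_v$. They also show that, under their assumptions, the conclusion of (1) is necessary for their objective to succeed. With labelled environments, Rosenfeld et al. (2021) find a threshold in a Gaussian model that compares the number of environments with the number of spurious features. Our threshold is nonparametric, and compares the number of classes with the dimension of the search.

Faithfulness holds for almost all parameters of Gaussian and discrete networks (Spirtes et al., 2000; Meek, 1995), and for typical nonparametric networks (Boeken et al., 2024). Its quantitative form can fail on a large set of parameters (Uhler et al., 2013). These results concern a fixed finite list of variables, which has dimension zero in our sense. At the other extreme, unrestricted label-independent features exist for every finite label and nonatomic input (Dvoretzky et al., 1951), and their randomized versions are studied as perfect privacy (Rassouli and Gündüz, 2021). We know of no earlier bound on the violation of (1) between these extremes.

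Our tools have classical sources. The dimension count follows the method of Sauer et al. (1991), and the information bound uses the canonical expansion of Lancaster (1958). Theorem 2 adapts the topological proofs of necklace splitting (Hobby and Rice, 1965; Alon, 1987; Matoušek, 2003). The chain of pads in Theorem 5 comes from secret sharing for graph connectivity (see Beimel, 2011).

## 3. Theoretical Analysis

### 3.1. Preliminaries

The input is $X=q(X_v,X_s,X_z)$, where the three blocks are the invariant, spurious and auxiliary features. All spaces are standard Borel and $q$ is measurable and injective, so every latent feature is a function of $X$. The label takes values in $\{1,\dots,m\}$, with $m\ge2$ and probabilities $\pi_y>0$. Put $\beta=m\max_y\pi_y$, so that $\beta=1$ for balanced classes. Logarithms are in base two.

Let $W$ collect the latent features that are not descendants of $Y$. It contains $X_v$, and the Markov property gives $Y\perp W\mid X_v$. We call the conditional law of the remaining features given $(W,Y)$ the *spurious mechanism*.

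The *violation* of a feature $u(X)\in\mathbb R^\ell$ is
$$\Delta(u)=I(Y;u(X)\mid X_v).$$
Under cross-entropy loss, environments inferred from $u$ put a population penalty of at most $\Delta(u)$ on the invariant feature. Equality holds when $u$ is itself the environment index. Condition 1 of Tan et al. (2023) asks that this penalty vanish.

Fix a base law $P_0$, with expectation $\mathbb E_0$.

**Definition 1** (Dimension). *A family $\mathcal U$ has dimension at most $p$ if it is a countable union of sets, each of which can be covered by $O(\epsilon^{-p})$ balls of radius $\epsilon$ in the metric $\mathbb E_0\min\{1,\|u(X)-u'(X)\|\}$.*

Masks have dimension zero. A network with $p$ weights has dimension at most $p$ if it is locally Lipschitz in the weights with an integrable constant. Binary partitions of VC dimension $p$ also have dimension at most $p$ (Haussler, 1995).

To exclude accidental cancellations, we keep the $\pi_y$ fixed and perturb each class:
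$$P(dx\mid y)=\Big(1+\sum_k\xi_{y,k}\,\psi_{y,k}(x)\Big)P_0(dx\mid y). \tag{2}$$
Here $|\psi_{y,k}|\le1$ and $\mathbb E_0[\psi_{y,k}\mid Y=y]=0$. The $\xi_{y,k}$ are independent and have Lebesgue densities. They lie in intervals $[-c_{y,k},c_{y,k}]$ with $\sum_kc_{y,k}\le\eta\le1/2$. The *radius* $\eta$ may be arbitrarily small.

We consider two choices of directions.

**Assumption 1** (Random spurious mechanism). *The laws $P_0(\cdot\mid y)$ have the same null sets. For each $y$, the $\psi_{y,k}$ span a dense subspace of the functions in $L^2(P_0(\cdot\mid y))$ with conditional mean zero given $W$.*

**Assumption 2** (Random invariant law). *For each $y$, the $\psi_{y,k}$ span a dense subspace of the mean-zero functions of $X_v$ in $L^2(P_0(\cdot\mid y))$.*

The first choice leaves the law of $(W,Y)$ unchanged. The second leaves $P(X\mid X_v,Y)$ unchanged, so that kernel may be adversarial. Both preserve $Y\perp W\mid X_v$. The family $\mathcal U$ is fixed before $\xi$ is drawn, but the learner may select $u$ with full knowledge of $P$.

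### 3.2. How Many Parameters Can the Label Certify?

Fix a countable set $\mathcal D$ of bounded Lipschitz functions that is uniformly dense in $C_0(\mathbb R^\ell)$. Let $r_y(u)$ be the rank, possibly infinite, of the array
$$\big(\mathbb E_0[\varphi(u(X))\,\psi_{y,k}(X)\mid Y=y]\big)_{\varphi\in\mathcal D,\;k}.$$
This rank does not depend on $\xi$. It counts the equations that class $y$ imposes on $u$.

**Lemma 1** (Counting equations). *Let $\mathcal U$ have dimension at most $p$. Almost surely under (2), every $u\in\mathcal U$ with $u(X)\perp Y$ satisfies*
$$\sum_{y\ne y_0}r_y(u)\le p\qquad\text{for every class }y_0.$$

*Proof.* Put $n=\lfloor p\rfloor+1$, and suppose the inequality fails for $u$ and $y_0$. Taking nonsingular minors from the classes other than $y_0$ gives triples $(y_i,\varphi_i,k_i)$, $i\le n$, for which
$$A(u)_{ij}=\mathbf 1\{y_i=y_j\}\,\mathbb E_0[\varphi_i(u)\psi_{y_j,k_j}\mid Y=y_i]$$
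is invertible. In particular, the pairs $(y_j,k_j)$ are distinct.

There are countably many choices of $y_0$ and the triples, so fix one. Also fix an integer $t\ge1$ and one of the sets in Definition 1. Let $\mathcal C$ consist of the $u$ in its closure with $|\det A(u)|\ge1/t$. The metric is complete, so $\mathcal C$ is compact.

Independence implies $\mathbb E[\varphi_i(u)\mid Y=y_i]=\mathbb E[\varphi_i(u)\mid Y=y_0]$ for each $i$. By (2), these equations read
$$A(u)\zeta=b(u),\qquad \zeta=(\xi_{y_j,k_j})_{j\le n},$$
where $b$ depends only on $u$ and the other coordinates of $\xi$.

Condition on those other coordinates. Both $A$ and $b$ are bounded and Lipschitz in $u$, so $A^{-1}b$ is Lipschitz on $\mathcal C$. Its image is covered by $O(\epsilon^{-p})$ balls of radius $O(\epsilon)$ in $\mathbb R^n$. Since $n>p$, the image is Lebesgue null, and $\zeta$ almost surely avoids it.

The set of $\xi$ for which some $u\in\mathcal C$ solves the equations is a projection of a compact set, hence measurable. Fubini's theorem and a countable union finish the proof. $\square$

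**Theorem 1** (Validity below the threshold). *Under Assumption 1, let $\mathcal U$ have dimension at most $p<m-1$. Almost surely, every $u\in\mathcal U$ with $u(X)\perp Y$ has $\Delta(u)=0$.*

*Proof.* Lemma 1 forces $r_y(u)=0$ for some $y$. In that class, every $\varphi(u)$ with $\varphi\in\mathcal D$ is orthogonal to all functions with conditional mean zero given $W$. It is therefore a function of $W$. As $\mathcal D$ is countable and generates the Borel sets, $u$ is almost surely a function of $W$ in class $y$. The classes have the same null sets, so the same holds under $P$. Now use $Y\perp W\mid X_v$. $\square$

The next theorem shows that the threshold cannot be raised. It requires no perturbation, and applies to faithful and unfaithful models alike.

**Theorem 2** (Any partition can be made label-independent). *Let $T$ be a real function of $X_v$ whose law has no atoms. Let $f(X)$ take values in $\{1,\dots,K\}$, and put $p=(m-1)(K-1)$. Let $\mathcal U_f$ consist of the features*
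$$u(X)=\sigma_T(f(X)),$$
*where $t\mapsto\sigma_t$ is a permutation-valued step function with at most $p$ jumps. Then:*

1. *$\mathcal U_f$ has dimension at most $p$.*
2. *Some member of $\mathcal U_f$ is exactly independent of $Y$.*
3. *Every member satisfies $I(Y;u\mid\Phi)=I(Y;f\mid\Phi)$ for each representation $\Phi(X)$ that determines $T$. In particular, $\Delta(u)=\Delta(f)$.*

The proof is in Appendix A.1. If $Y\not\perp X\mid X_v$, some binary $f$ has $\Delta(f)>0$, so a family of dimension $m-1$ violates (1). The same family works for every sufficiently small perturbation (2), because $\Delta(f)$ remains positive.

Refining $f$ drives $\Delta(f)$ up to $I(Y;X\mid X_v)$. With enough parameters, nearly all the predictive value of the spurious features can thus appear as a penalty on the invariant feature.

### 3.3. How Large Can the Violation Be?

We now allow an arbitrary spurious mechanism and any dimension. We use the following standard bound.

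**Lemma 2.** *If the conditional expectation operator between the $L^2$ spaces of two variables $A$ and $B$ has finite rank and singular values $s_i$, then $s_i\le1$ and $I(A;B)\le\log\sum_is_i^2$.*

*Proof.* The operator is a contraction. Its singular value decomposition shows that the joint law has density $g=\sum_is_i\,a_i\otimes b_i$ with respect to the product of the marginals, with orthonormal $(a_i)$ and $(b_i)$. By Jensen's inequality, $\mathbb E\log g\le\log\mathbb Eg=\log\sum_is_i^2$. $\square$

**Theorem 3** (Size of the violation). *Under Assumption 2, let $\mathcal U$ have dimension at most $p$. Almost surely, every $u\in\mathcal U$ with $u(X)\perp Y$ satisfies*
$$\Delta(u)\le\log\Big(1+\frac{\beta p}{m-1}\Big). \tag{3}$$
*If $p<m-1$, it also satisfies $\Delta(u)\le\beta p/m$.*

*Proof.* The functions $v\mapsto\mathbb E[\varphi(u)\mid X_v=v,Y=y]$ are the same under $P$ and $P_0$. By Assumption 2, their span modulo constants has dimension $r_y=r_y(u)$, which is finite by Lemma 1. The set $\mathcal D$ is dense in $L^2$ of the law of $u$ in class $y$. Hence the conditional expectation operator in that class has rank at most $r_y+1$. The chain rule and Lemma 2 give
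$$\Delta(u)\le I(Y;u)+I(X_v;u\mid Y)\le\sum_y\pi_y\log(1+r_y). \tag{4}$$

Apply Lemma 1 with $y_0$ of smallest rank. Then $r_{y_0}\le p/(m-1)$, so
$$\sum_y\pi_yr_y\le\frac\beta m\Big(p+\frac p{m-1}\Big)=\frac{\beta p}{m-1}. \tag{5}$$
Concavity of the logarithm proves (3). If $p<m-1$, then $r_{y_0}=0$ and $\sum_yr_y\le p$. The second bound follows from $\log(1+r)\le r$ for integers $r\ge0$. $\square$

**Proposition 1** (Sharpness). *Let the classes be balanced and let $\epsilon>0$. In each case below there are a base model, a family of dimension at most $p$ and a radius such that every perturbation of that radius under Assumption 2 admits a label-independent member $u$ with the stated violation.*

1. *If $K\ge2$ divides $m$ and $p=(m-1)(K-1)$, then $\Delta(u)\ge\log\big(1+\frac p{m-1}\big)-\epsilon$.*
2. *If $p$ is an integer with $1\le p\le m-2$, then $\Delta(u)\ge p/m-1/m^2-\epsilon$.*

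Section 4.2 gives the models and the proof.

**Remark 1.** Theorem 3 yields a guarantee for TIVA with learned $u$. Write the population objective as $H(Y\mid\Phi)+\lambda\operatorname{Pen}(\Phi)$, and let $\Lambda$ be the right side of (3). Suppose that each candidate other than $X_v$ has either penalty at least $C>\Lambda$ or risk at least $H(Y\mid X_v)+\gamma$. Since $\operatorname{Pen}(X_v)\le\Lambda$, the invariant feature is the unique minimizer whenever
$$\frac{H(Y)}{C-\Lambda}<\lambda<\frac\gamma\Lambda.$$
The supposition restricts the candidates. For example, it excludes $\Phi(X)=X$, whose penalty is always zero.

### 3.4. What If Independence Is Only Approximate?

Measure dependence on the label by the total variation distance
$$\operatorname{dep}(u)=\max_{y,y'}\operatorname{TV}\big(P_{u\mid Y=y},P_{u\mid Y=y'}\big).$$
Pinsker's inequality gives $\operatorname{dep}(u)^2\le2I(u;Y)/\min_y\pi_y$, so the following results cover a relaxed mutual information constraint.

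**Assumption 3** (Quantitative randomness). *$X_v$ takes $N$ values, and both $P(X\mid X_v,Y)$ and the $\pi_y$ are fixed. The vectors $\nu_y=P(X_v=\cdot\mid Y=y)$ are independent, with entries at least $a>0$. For every $r$, the orthogonal projection of $\nu_y$ onto any $r$-dimensional subspace of $\mathbf 1^\perp$ has density at most $L^r$.*

For example, a uniform draw from a ball of radius $\rho$ in the interior of the simplex has $L\le\sqrt N/\rho$.

A *$\tau$-cover* of $\mathcal U$ is a fixed set of features such that each $u\in\mathcal U$ has a representative $u'$ whose conditional law is within total variation $\tau$ of that of $u$, given every value of $(X_v,Y)$. Let $h$ denote the binary entropy.

**Theorem 4** (Stability). *Under Assumption 3, let $0<\tau\le\min\{1/2,(12L)^{-4}\}$ and $0<\delta<1$. Suppose $\mathcal U$ has a $\tau$-cover of size $M$, and put*
$$p_\tau=\frac{4\log(M/\delta)}{\log(1/\tau)}.$$
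*With probability at least $1-\delta$, every $u\in\mathcal U$ with $\operatorname{dep}(u)\le\tau$ satisfies*
$$\Delta(u)\le\log\Big(1+\frac{\beta p_\tau}{m-1}\Big)+\frac{2N\sqrt\tau}a+2h(\tau)+\tau\log(mN). \tag{6}$$

The proof is in Appendix A.2. For masks over $d$ features, $M\le2^d$. The leading term of (6) is then of order $d/(m\log(1/\tau))$ for fixed $\beta$ and $\delta$. This slow decay in $\tau$ is unavoidable.

**Theorem 5** (Masks can need exponential precision). *Let $s$ be even with $2\le s\le m$, and let $b\ge1$ be an integer. There is a Bayesian network on $Y$ and $d=3sb+3$ binary features, with in-degree at most four and class probabilities arbitrarily close to $1/m$, in which $X_v$ is a single feature. With everything except $(\nu_y)_y$ fixed, it has the following properties.*

1. *For every $(\nu_y)_y$ with entries in $[0.45,0.55]$, some mask $u$ has $\operatorname{dep}(u)\le2^{-b}$ and $\Delta(u)\ge s/(4m)$.*
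2. *For almost every such $(\nu_y)_y$, the network is faithful. Moreover, each descendant $A$ of $Y$ has a label-independent parent $R$ with $I(Y;R\mid A)>0$.*

The network is built in Section 4.3. The second property says that the TIVA lemma applies and that a label-independent variable exposes every descendant of $Y$.

At $\tau=2^{-b}$, the first property gives
$$\Delta(u)\ge\frac{d-3}{12\,m\log(1/\tau)}.$$
Independent uniform draws from $[0.45,0.55]$ satisfy Assumption 3 with absolute constants. Thus, for fixed $\delta$, the example matches (6) up to a constant factor once $\tau$ is below both $m^{-2}$ and an absolute constant.

For a binary label, take $s=2$. The mask then has violation at least $1/4$ and dependence at most $2^{-(d-3)/6}$. A level-$\alpha$ independence test on $n$ samples of $(u(X),Y)$ rejects it with probability at most $\alpha+n2^{-(d-3)/6}$.

## 4. Synthetic Examples

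### 4.1. The Temporal Benchmark

The threshold is already visible in the synthetic model of Tan et al. (2023). There $Y=\operatorname{sign}(X_v)$ with probability $p_v\in(1/2,1)$, and has the opposite sign otherwise. After pooling over time, $X_s$ is drawn from $\mathcal N(Y,1)$ with some probability $\bar p>1/2$, and from $\mathcal N(-Y,1)$ otherwise.

Consider the one-parameter family
$$u_\theta=\operatorname{sign}(X_v\cos\theta+X_s\sin\theta).$$
Its covariance with $Y$ is continuous in $\theta$, positive at $0$ and negative at $\pi$. It therefore vanishes at some $\theta\in(0,\pi)$, where the two binary variables are independent.

Given $X_v$, this feature thresholds $X_s$, and $X_s$ exceeds each threshold with strictly greater probability when $Y=1$. Hence $\Delta(u_\theta)>0$. A linear classifier is enough to violate (1).

### 4.2. Models Attaining the Bound

*Proof of Proposition 1.* Under $P_0$, let $X_v$ be uniform on $[0,1]$ and independent of a uniform label.

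**Case 1.** Let $X_s=Y\bmod K$, and apply Theorem 2 with $f=X_s$ and $T=X_v$. Each perturbed class law of $X_v$ has density at most $1+\eta$, so $I(Y;X_v)\le\log(1+\eta)$. The label-independent member of $\mathcal U_f$ has
$$\Delta(u)=H(X_s\mid X_v)\ge\log K-\log(1+\eta).$$

**Case 2.** Let $X_s=Y\mathbf 1\{Y\le p\}$, and let $X_z$ be an independent fair sign. For $\theta\in[0,1]^p$, define
$$u_\theta=\begin{cases}X_z,&X_s=0,\\(-1)^{X_s}\operatorname{sign}(X_v-\theta_{X_s}),&X_s\ge1.\end{cases}$$
Choose $\theta_y$ to be the median of $X_v$ in class $y$. Then $u_\theta$ is a fair sign in every class, and
$$\Delta(u_\theta)=p/m-I(X_v;u_\theta).$$
For a fair sign, $I(X_v;u_\theta)\le\mathbb E\big[\mathbb E[u_\theta\mid X_v]^2\big]$. As $\eta\to0$, the medians tend to $1/2$ and $P(y\mid X_v)$ tends to $1/m$, uniformly over the perturbations. The last expectation therefore tends to $0$ for even $p$, and to $1/m^2$ for odd $p$. $\square$

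### 4.3. A Network in Which Masks Tune a Cancellation

Let $X_v\in\{\pm1\}$ and $\kappa=\ln(11/9)$. Put $\omega_y=(-1)^y$ for $y\le s$, and $\omega_y=0$ otherwise. Given $(X_v,Y)$, draw the following signs independently.

- $B_0$ has mean $\omega_Y$ if $X_v=1$, and mean $-\omega_Ye^{-\kappa}$ if $X_v=-1$.
- For $y\le s$ and $1\le i\le b$, the sign $B_{y,i}$ has mean $\exp(-2\kappa2^{-i})$ if $(X_v,Y)=(1,y)$. Otherwise it equals $1$.

List the $B_{y,i}$ as $B_1,\dots,B_J$, where $J=sb$. Let $R_0,\dots,R_J$ be fair signs, independent of each other and of all the preceding variables. The features are $X_v$, the pads $R_j$, and
$$A_0=B_0R_0,\qquad A_j^0=R_{j-1}R_j,\qquad A_j^1=R_{j-1}R_jB_j\quad(1\le j\le J).$$
Each $B_j$ enters only one feature, so it is part of that feature's mechanism and is not a node. There are $3J+3$ features, each with at most four parents.

For $c\in\{0,1\}^J$, consider the mask
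$$u_c=(A_0,A_1^{c_1},\dots,A_J^{c_J},R_J).$$
The pads hide everything except the product of its entries. The bits of $c$ then act as the binary digits of $s$ adjustable parameters. Appendix A.3 verifies the bounds and perturbs the network to make it faithful.

## 5. Conclusion and Discussion

In classification, label independence certifies invariance only for a search whose dimension is small relative to the number of classes. Under the perturbations studied here, exact validity ends at $m-1$ parameters, and the worst violation for balanced classes is governed by $p/(m-1)$. For a binary label, one parameter can already be enough to break the certificate. Restricting the search to masks restores exact validity in faithful models, but may require a tolerance that is exponentially small in the number of features.

The lower bounds concern implication (1) and methods that rely on it. They do not rule out learners that use other information. They also exhibit particular families, and do not assert that every architecture with $m-1$ weights fails. The exact worst-case violation for values of $p$ outside Proposition 1, and the best constant in Theorem 4, remain open.

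## A. Proofs

### A.1. Proof of Theorem 2

For the first claim, describe each jump by its quantile in the law of $T$. For a fixed sequence of permutations, two members differ with probability at most the $\ell_1$ distance between their $p$ quantiles. There are finitely many sequences, so the dimension is at most $p$. The third claim holds because, given $\Phi$, the map $\sigma_T$ is a known bijection.

For the second claim we use two topological facts (Dold, 1983; Matoušek, 2003):

- The join of $J+1$ copies of a finite set with at least two points is $(J-1)$-connected.
- For a nontrivial finite group, there is no continuous equivariant map from a $(J-1)$-connected space to a sphere of dimension $J-1$ on which the group acts freely.

Applying its distribution function, we may assume that $T$ is uniform on $[0,1]$.

**Step 1: one prime factor.** Let $E$ be an $n$-valued function of $X$ that is independent of $Y$. Let $f'$ be a function of $X$ with values in $\mathbb Z_k$, where $k$ is prime. Put $J=(m-1)n(k-1)$. We find a step function $g:[0,1]\to\mathbb Z_k$, with at most $J$ jumps, such that $(E,f'+g(T))\perp Y$.

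A point of the join of $J+1$ copies of $\mathbb Z_k$ consists of lengths $x_0,\dots,x_J\ge0$ summing to one, together with values $g_0,\dots,g_J\in\mathbb Z_k$. The value $g_i$ is ignored when $x_i=0$. Such a point defines a step function equal to $g_i$ on the $i$th consecutive interval of length $x_i$. The group $\mathbb Z_k$ acts by adding a constant to all the $g_i$.

For $y<m$, each value $e$ of $E$, and $z\in\mathbb Z_k$, set
$$F_{y,e,z}(g)=P(E=e,\,f'+g(T)=z\mid Y=y)-P(E=e,\,f'+g(T)=z\mid Y=m).$$
The map $F$ is continuous, because $T$ has no atoms in any class. Since $E\perp Y$, we have $\sum_zF_{y,e,z}=0$. Thus $F$ takes values in a real vector space of dimension $J$.

Adding a constant to $g$ cyclically shifts the index $z$, so $F$ is equivariant. As $k$ is prime, a vector fixed by a nontrivial shift is constant in $z$, and hence is zero. The action on the unit sphere is therefore free. If $F$ had no zero, $F/\|F\|$ would contradict the two facts above. A zero of $F$ gives the required $g$.

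**Step 2: all factors.** Write $K=k_1\cdots k_t$ with each $k_i$ prime. Identify the values of $f$ with $\mathbb Z_{k_1}\times\cdots\times\mathbb Z_{k_t}$, and apply Step 1 to the coordinates in order. At each stage, $E$ consists of the coordinates already modified, starting with a constant.

The final vector is independent of $Y$, and is obtained from $f$ by a translation depending on $T$. The number of jumps is at most
$$(m-1)\sum_{i=1}^tk_1\cdots k_{i-1}(k_i-1)=(m-1)(K-1).\qquad\square$$

### A.2. Proof of Theorem 4

We first record a coupling bound. If $B$ takes $n$ values and $P(U\ne U')\le\tau\le1/2$, then
$$I(B;U\mid C)\le I(B;U'\mid C)+h(\tau)+\tau\log n. \tag{7}$$
Indeed, put $D=\mathbf 1\{U\ne U'\}$ and expand $I(B;U',D,U\mid C)$ by the chain rule. The term for $D$ is at most $h(\tau)$. The term for $U$ vanishes on $\{D=0\}$ and is at most $\log n$ on $\{D=1\}$.

**Step 1: approximate ranks.** Fix a member $u'$ of the cover and a class $y$. Let $Q_v$ be the law of $u'$ given $(X_v,Y)=(v,y)$. Put $Q=\sum_vQ_v$ and $g_v=dQ_v/dQ$. Choose versions so that $g=(g_v)_v$ lies in the probability simplex everywhere. The matrix
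$$G_y(v,w)=\int g_vg_w\,dQ$$
is symmetric, positive semidefinite and stochastic. It does not depend on any of the random vectors $\nu_1,\dots,\nu_m$.

Let $r_y$ be the number of its eigenvalues on $\mathbf 1^\perp$ that are at least $\sqrt\tau$. Choose $y_0$ with smallest $r_y$.

**Step 2: small dependence bounds the ranks.** Suppose $\operatorname{dep}(u')\le3\tau$, and let $y\ne y_0$. The mean of $g(u')$ in class $y$ is $G_y\nu_y$. Its mean in class $y_0$ is a vector $b_y$ that depends only on $\nu_{y_0}$. Since $g$ lies in the simplex,
$$\|G_y\nu_y-b_y\|_2\le\|G_y\nu_y-b_y\|_1\le6\tau.$$

Condition on $\nu_{y_0}$. Along each of the $r_y$ counted orthonormal eigenvectors, $\nu_y$ must lie in a fixed interval of length at most $12\sqrt\tau$. By Assumption 3 and independence across classes,
$$\Pr\{\operatorname{dep}(u')\le3\tau\}\le\prod_{y\ne y_0}(12L\sqrt\tau)^{r_y}\le\tau^{\frac14\sum_{y\ne y_0}r_y}.$$
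This is at most $\delta/M$ if $\sum_{y\ne y_0}r_y>p_\tau$.

Take a union bound over the cover. With probability at least $1-\delta$, every member with dependence at most $3\tau$ satisfies $\sum_{y\ne y_0}r_y\le p_\tau$. As in (5), it then satisfies
$$\sum_y\pi_yr_y\le\frac{\beta p_\tau}{m-1}. \tag{8}$$

**Step 3: the ranks bound the information.** Fix a class $y$ and write $\nu=\nu_y$. For a function $\phi$ of $X_v$, put $z_v=\nu_v\phi(v)$. Within that class,
$$\mathbb E\big[\mathbb E[\phi\mid u']^2\big]=\int\frac{(\sum_vz_vg_v)^2}{\sum_v\nu_vg_v}\,dQ\le\frac{z^\top G_yz}a.$$
If $z$ is orthogonal to $\mathbf 1$ and to the $r_y$ counted eigenvectors, the right side is at most
$$\frac{\sqrt\tau}a\|z\|_2^2\le\frac{\sqrt\tau}a\,\mathbb E[\phi^2].$$
These conditions define a subspace of codimension $r_y+1$. By the min–max principle, all but $r_y+1$ of the squared singular values of the conditional expectation operator are at most $\sqrt\tau/a$. Lemma 2 gives
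$$I(X_v;u'\mid Y=y)\le\log\big(1+r_y+N\sqrt\tau/a\big).$$
Averaging over classes, and using concavity and (8), yields
$$I(X_v;u'\mid Y)\le\log\Big(1+\frac{\beta p_\tau}{m-1}\Big)+\frac{2N\sqrt\tau}a. \tag{9}$$

**Step 4: from the cover to the family.** Let $\operatorname{dep}(u)\le\tau$. Its representative $u'$ has dependence at most $3\tau$, so (9) applies. Coupling $u$ and $u'$ given $(X_v,Y)$ and applying (7) gives
$$I(X_v;u\mid Y)\le I(X_v;u'\mid Y)+h(\tau)+\tau\log N.$$
We can also couple $u$, with disagreement probability at most $\tau$, to a variable that has law $P_{u\mid Y=1}$ and is independent of $Y$. Thus $I(Y;u)\le h(\tau)+\tau\log m$. Substituting both bounds into the first inequality of (4) proves (6). $\square$

### A.3. Proof of Theorem 5

Start with the network of Section 4.3 and $\pi_y=1/m$.

**Step 1: the mask reveals one sign.** Given $(X_v,Y)$ and all the $B_j$, the first $J+1$ entries of $u_c$ are a bijective image of the pads. They are therefore uniform and independent of those variables. The product of all $J+2$ entries is
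$$E=B_0\prod_{j=1}^JB_j^{c_j}.$$
So $u_c$ is equivalent to $E$ together with independent noise, and has the same dependence and violation as $E$.

Index the bits of $c$ by $(y,i)$, and put $x_y=2\kappa\sum_ic_{y,i}2^{-i}$. For $y\le s$, the conditional mean $\mu(v,y)=\mathbb E[E\mid X_v=v,Y=y]$ is
$$\mu(1,y)=\omega_ye^{-x_y},\qquad\mu(-1,y)=-\omega_ye^{-\kappa}.$$
For $y>s$, it is zero.

**Step 2: the dependence is small.** For $y\le s$, the mean of $E$ in class $y$ would vanish at
$$x_y^*=\kappa+\ln\frac{\nu_y(1)}{\nu_y(-1)}\in[0,2\kappa].$$
Choose the bits so that $|x_y-x_y^*|\le2\kappa2^{-b}$. Then
$$|\mathbb E[E\mid Y=y]|=\nu_y(1)\,|e^{-x_y}-e^{-x_y^*}|\le1.1\,\kappa\,2^{-b}<2^{-b}/4.$$
Hence $\operatorname{dep}(u_c)<2^{-b}/4$.

**Step 3: the violation is large.** For each $v$, the numbers $\mu(v,1),\dots,\mu(v,s)$ alternate in sign and have magnitude at least $(9/11)^2$. Pairing consecutive classes shows that, for every real $t$,
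$$\sum_{y\le s}(\mu(v,y)-t)^2\ge s\,(9/11)^4.$$
Also $P(y\mid v)\ge9/(11m)$. By Pinsker's inequality,
$$\Delta(u_c)\ge\frac{\mathbb E\big[(\mu(X_v,Y)-\mathbb E[E\mid X_v])^2\big]}{2\ln2}\ge\frac{(9/11)^5}{2\ln2}\cdot\frac sm>0.26\,\frac sm.$$

**Step 4: faithfulness.** The bounds in Steps 2 and 3 have slack that is uniform over the compact set of allowed $(\nu_y)_y$. There are finitely many masks, and dependence and violation are continuous in the network parameters. Thus the first claim survives every sufficiently small change to the $\pi_y$ and to the tables of the pads and the $A$ features.

For a discrete Bayesian network on a fixed graph, the unfaithful parameters form a Lebesgue null set (Meek, 1995). The map from $(P(X_v),P(Y\mid X_v))$ to $(\pi,(\nu_y)_y)$ is a diffeomorphism on positive laws. By Fubini's theorem, we can choose the small change so that the network is faithful for almost every $(\nu_y)_y$.

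Finally, the descendants of $Y$ are $A_0$ and the $A_j^1$. Each such feature $A$ has a pad $R$ as a parent. The pad is a root and is not an ancestor of $Y$, so $R\perp Y$. The path $R\to A\leftarrow Y$ is open given $A$, and faithfulness gives $I(Y;R\mid A)>0$. $\square$
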